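# The cost of nonlinearity in symmetrization and Gaussian comparison

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note asks how much is lost in the symmetrization inequalities for a nonlinear function when there is no bound on the strength of its interactions. Throughout, $\mathbf X=(X_1,\dots,X_n)$ has independent, not necessarily identically distributed, coordinates in a space $\mathcal X$, and $\mathbf X'$ is an independent copy. We take a finite class $\mathcal H$ of measurable functions $h:\mathcal X\to[0,1]$ and write $\mathbf x_h=(h(x_1),\dots,h(x_n))$ and $\mathcal H(\mathbf x)=\{\mathbf x_h:h\in\mathcal H\}$. For $f:[0,1]^n\to\mathbb R$ put

$$Q(f,\mathcal H)=\mathbb E\max_{h\in\mathcal H}\left[\mathbb Ef(\mathbf X'_h)-f(\mathbf X_h)\right].$$

Let $R(Y)=\mathbb E\max_{y\in Y}\langle\epsilon,y\rangle$ and $G(Y)=\mathbb E\max_{y\in Y}\langle\gamma,y\rangle$, where $\epsilon$ is a vector of independent uniform signs and $\gamma$ is standard normal. The letters $C,c$ denote positive universal constants, which may change from line to line. The arithmetic mean $f_0$ satisfies the classical inequalities (see [2])

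$$Q(f_0,\mathcal H)\le\frac2n\,\mathbb ER(\mathcal H(\mathbf X))\le\frac{\sqrt{2\pi}}n\,\mathbb EG(\mathcal H(\mathbf X)).\tag1$$

We treat the two inequalities in turn. For the first we find the cost of nonlinearity, up to universal constants, among functions of a given order and among polynomials of a given degree. For the second we show that it costs nothing to replace $\epsilon$ by a nonlinear random vector whose first differences obey the same bounds.

**Definition 1** *For a function $f$ of $n$ variables, $D^k_{zz'}f(\mathbf x)$ is the value of $f$ with $x_k$ replaced by $z$, minus its value with $x_k$ replaced by $z'$. For $f:[0,1]^n\to\mathbb R$ let*

$$M_{Lip}(f)=\max_k\sup\frac{|D^k_{yy'}f(\mathbf x)|}{|y-y'|},\qquad J_{Lip}(f)=n\max_{k\ne l}\sup\frac{|D^l_{zz'}D^k_{yy'}f(\mathbf x)|}{|y-y'|},$$

$$J_\infty(f)=\max_l\sup\frac{|D^l_{zz'}f(\mathbf x)-D^l_{zz'}f(\mathbf x')|}{\|\mathbf x-\mathbf x'\|_\infty}.$$

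*We say that $f$ has order at most $d$ if it is a sum of functions, each depending on at most $d$ coordinates.*

The first two seminorms come from the note [18]. Changing one coordinate at a time shows that $J_\infty\le J_{Lip}$. In [18], $Q$ is bounded by a multiple of $(M_{Lip}+J_{Lip})\,\mathbb EG(\mathcal H(\mathbf X))$. The best published version known to us is that of Maurer and Pontil [13],

$$Q(f,\mathcal H)\le\sqrt{2\pi}\,\big(2M_{Lip}(f)+J_{Lip}(f)\big)\,\mathbb EG(\mathcal H(\mathbf X)).\tag2$$

This is effective when every pair of variables interacts weakly. We restrict the order of the interactions instead. Define

$$\Psi(n,d,r)=\min\left\{\sqrt n\,r,\ d^{1/3}r^{2/3},\ r^{1/2}\right\}.$$

**Theorem 2** *Let $f:[0,1]^n\to\mathbb R$ have order at most $d\geq 1$, and let $M=M_{Lip}(f)<\infty$.*

*(i) If $0<r\le1$ and $\mathbb ER(\mathcal H(\mathbf X))\le nr$, then $Q(f,\mathcal H)\le CnM\,\Psi(n,d,r)$.*

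*(ii) $Q(f,\mathcal H)\le C\sqrt{M^2+dMJ_\infty(f)}\ \mathbb ER(\mathcal H(\mathbf X))$.*

*(iii) If $f$ is a polynomial of total degree at most $d$, then $Q(f,\mathcal H)\le Cd^{3/2}M\ \mathbb ER(\mathcal H(\mathbf X))$.*

Parts (i) and (iii) are sharp simultaneously in all the parameters.

**Theorem 3** *Let $n\ge1$, $d\ge2$ and $0<r\le1$. There are independent variables $X_1,\dots,X_n$, a class $\mathcal H$ with $\mathbb ER(\mathcal H(\mathbf X))\le nr$, and a function $f$ of order at most $d$ with $M_{Lip}(f)\le1/n$, such that*

$$Q(f,\mathcal H)\ge c\,\Psi(n,d,r).$$

*The same holds with $f$ a polynomial of degree at most $d$ if $\Psi$ is replaced by $\min\{\Psi,d^{3/2}r\}$.*

Some remarks:

1. Polynomials of bounded degree need no interaction term. For example, let $f(\mathbf x)=n^{-5/2}\sum_{i<j<k}s_{ijk}x_ix_jx_k$ with signs $s_{ijk}$. For most choices of signs, Hoeffding's inequality and a union bound over the vertices of the cube give $M_{Lip}(f)\le C/n$, while $J_{Lip}(f)\ge c/\sqrt n$. If $\mathbb EG(\mathcal H(\mathbf X))$ is of order $\sqrt n$, the right side of (2) does not tend to zero, but (iii) gives $O(n^{-1/2})$.

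2. Part (ii) replaces the interaction seminorm by its geometric mean with $dM$, and the Gaussian average by the Rademacher average. Up to a constant it improves (2) whenever $J_{Lip}(f)\ge dM$.

3. For general Lipschitz kernels the interaction term cannot simply be deleted, even at order two. The exponent of the complexity then drops from $1$ to $2/3$.

4. In general the variables in Theorem 3 are not identically distributed. However, the factor $\sqrt n$ at order two and the factor $d^{3/2}$ for polynomials are already attained, up to constants, by iid signs and a class of two functions.

The bounded difference inequality [6] turns these estimates into uniform bounds, such as the following.

**Corollary 4** *Let $f$ be a polynomial of degree at most $d$ with $M_{Lip}(f)\le a/n$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$\mathbb Ef(\mathbf X'_h)\le f(\mathbf X_h)+\frac{Cad^{3/2}}n\,\mathbb ER(\mathcal H(\mathbf X))+a\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

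The second inequality in (1) is $R(Y)\le\sqrt{\pi/2}\,G(Y)$. Its nonlinear counterpart in [18] is a comparison on the Bernoulli cube with constant $46$, proved by way of majorizing measures. For processes which are linear in their index we obtain the best constant, on every product space and with no restriction on order or degree.

**Theorem 5** *Let $Y\subset\mathbb R^m$ be finite, let $F:\mathcal X^n\to\mathbb R^m$ be measurable, and let $0<b\le1$. Suppose that $\|D^k_{zz'}F(\mathbf x)\|\le b$ for all $k,z,z',\mathbf x$, and that*

$$\sum_{k=1}^n\sup_{z,z'}\left\langle v,D^k_{zz'}F(\mathbf x)\right\rangle^2\le\|v\|^2\tag3$$

*for all $\mathbf x\in\mathcal X^n$ and $v\in Y-Y$. Put $c_b=\frac12\sqrt{1+(\pi/2-1)b}$. Then for all real numbers $\alpha_y$*

$$\mathbb E\max_{y\in Y}\big(\langle y,F(\mathbf X)-\mathbb EF(\mathbf X)\rangle+\alpha_y\big)\le\mathbb E\max_{y\in Y}\big(c_b\langle y,\gamma\rangle+\alpha_y\big).$$

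If (3) holds for all $v\in\mathbb R^m$, the bound on single differences is automatic with $b=1$. Every convex function on $\mathbb R^m$ is an increasing limit of finite maxima of affine functions, so we obtain a bounded difference inequality in the convex order.

**Corollary 6** *If $F:\mathcal X^n\to\mathbb R^m$ is measurable and satisfies (3) for all $\mathbf x$ and all $v\in\mathbb R^m$, then for every convex $\Phi:\mathbb R^m\to\mathbb R$*

$$\mathbb E\,\Phi\big(F(\mathbf X)-\mathbb EF(\mathbf X)\big)\le\mathbb E\,\Phi\big(\sqrt{\pi/8}\,\gamma\big).$$

Further remarks:

5. The choice $F(\epsilon)=\epsilon/2$ returns $R(Y)\le\sqrt{\pi/2}\,G(Y)$, which is an equality for $Y=\{-1,1\}$. So $c_1=\sqrt{\pi/8}$ is optimal. The limit $c_b\to1/2$ as $b\to0$ is also optimal, by the central limit theorem applied to $\sum_k\epsilon_k/(2\sqrt n)$.

6. In the normalization of [18, Theorem 7], the constant $46$ becomes $\sqrt\pi/2$ for processes of the form $\langle y,F\rangle$ with $\|D^k_{10}F\|\le\sqrt2$. That theorem allows arbitrary dependence on $y$, and we do not determine its best constant in this generality.

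7. With an unspecified constant, Corollary 6 follows from bounded differences and van Handel's convex order form [10] of Talagrand's comparison theorem, which builds on Liu [11]. The preprint [17] obtains the constant $2e$ for subgaussian increments. Scaled to unit variance proxy, our constant is $2c_b\le\sqrt{\pi/2}$. For $m=1$, Corollary 6 also follows from the sharp scalar comparison in [16]. A nonlinear Sudakov–Fernique inequality on Wiener space is proved in [14].

## 2 Proof of Theorem 2

As in [12] and [18], we reduce the problem to a process on the discrete cube. The new point is that its increments are polynomials of low degree. We use three known results: the theorem of Bednorz and Latała [3], Sudakov minoration [6, Chapter 13], and Talagrand's comparison theorem [15, Theorem 2.10.11].

**Theorem 7** *Let $T\subset\mathbb R^N$ be finite.*

*(a) Each $t\in T$ can be written as $u(t)+v(t)$, with $\|u(t)\|_1\le CR(T)$ and $G(\{v(t):t\in T\})\le CR(T)$.*

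*(b) If distinct points of $T$ are at distance at least $\eta$, then $\eta\sqrt{\ln|T|}\le CG(T)$.*

*(c) If centered variables $W_t$ satisfy $\ln\mathbb Ee^{\lambda(W_t-W_s)}\le\lambda^2K^2\|t-s\|^2$ for all $s,t\in T$ and $\lambda\in\mathbb R$, then $\mathbb E\max_tW_t\le CKG(T)$.*

We identify a function $g$ on $\{-1,1\}^n$ with its multilinear extension to $[-1,1]^n$. The values of $g$ and $\partial_lg$ on the solid cube are averages of their values at the vertices. Let $\sigma$ be uniform on $\{-1,1\}^n$. The first lemma is a variant of an inequality of Bobkov and Götze [4], with the gradient evaluated inside the cube, as in the work of Eldan and Gross [8].

**Lemma 8** *For $g:\{-1,1\}^n\to\mathbb R$ and $\lambda\in\mathbb R$,*

$$\ln\mathbb Ee^{\lambda(g-\mathbb Eg)}\le\lambda^2\int_0^1\rho\,\max_\sigma\|\nabla g(\rho\sigma)\|^2\,d\rho.$$

**Proof.** Let $L(\rho)=\mathbb Ee^{\lambda g(\rho\sigma)}$, so that $L(0)=e^{\lambda\mathbb Eg}$. Given the other signs, $g(\rho\sigma)$ is affine in $\sigma_l$ with slope $\rho\,\partial_lg(\rho\sigma)$. With all functions evaluated at $\rho\sigma$, we therefore have

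$$L'(\rho)=\sum_l\mathbb E\left[\lambda\sigma_l\,\partial_lg\;e^{\lambda g}\right]=\sum_l\mathbb E\left[\lambda\,\partial_lg\,\tanh(\lambda\rho\,\partial_lg)\,e^{\lambda g}\right]\le\lambda^2\rho\max_\sigma\|\nabla g(\rho\sigma)\|^2L(\rho).$$

Divide by $L$ and integrate. ■

The use of Bernstein and Markov inequalities to bound sums of influences comes from [1] and [9].

**Lemma 9** *If $g$ has degree at most $d$ and $0\le\rho<1$, then $\|\nabla g(\rho\sigma)\|_1\le d\|g\|_\infty/\sqrt{1-\rho^2}$ for every $\sigma$. Consequently*

$$\ln\mathbb Ee^{\lambda(g-\mathbb Eg)}\le\lambda^2d\,\|g\|_\infty\max_l\|\partial_lg\|_\infty.\tag4$$

**Proof.** Write $\rho\sigma_l=\cos\theta_l$, choosing the sign of $\theta_l$ so that $\sin\theta_l\,\partial_lg(\rho\sigma)\le0$. The function $\theta\mapsto g(\cos(\theta_1+\theta),\dots,\cos(\theta_n+\theta))$ is a trigonometric polynomial of degree at most $d$, bounded by $\|g\|_\infty$. Its derivative at zero is $\sqrt{1-\rho^2}\,\|\nabla g(\rho\sigma)\|_1$, and Bernstein's inequality [5] bounds this by $d\|g\|_\infty$. Now (4) follows from Lemma 8, because $\|\nabla g\|^2\le\|\nabla g\|_1\|\nabla g\|_\infty$ and $\int_0^1\rho(1-\rho^2)^{-1/2}d\rho=1$. ■

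**Proof of Theorem 2.** By homogeneity assume $M=1$. For $t=(t^+,t^-)\in[0,1]^{2n}$ let $t[\sigma]\in[0,1]^n$ have $i$-th coordinate $t_i^+$ if $\sigma_i=1$ and $t_i^-$ otherwise. Put

$$W_t(\sigma)=f(t[-\sigma])-f(t[\sigma]).$$

This function of $\sigma$ is odd, hence centered, and has degree at most $d$. Moreover

$$\partial_lW_t(\sigma)=-\tfrac12\left(D^l_{t_l^+t_l^-}f(t[\sigma])+D^l_{t_l^+t_l^-}f(t[-\sigma])\right).\tag5$$

Since $t[\sigma]$ and $t[-\sigma]$ use complementary coordinates of $t$, we get

$$\|W_t-W_s\|_\infty\le\|t-s\|_1,\qquad\|\partial_lW_t\|_\infty\le1.\tag6$$

Let $T=\{(\mathbf X_h,\mathbf X'_h):h\in\mathcal H\}$. Then $R(T)\le n$ and $\mathbb ER(T)\le2\,\mathbb ER(\mathcal H(\mathbf X))$. Jensen's inequality and the exchangeability of $X_i$ and $X_i'$ give

$$Q(f,\mathcal H)\le\mathbb E\,\mathbb E_\sigma\max_{t\in T}W_t.$$

Condition on $\mathbf X,\mathbf X'$. Apply Theorem 7(a) and project the vectors $v(t)$ coordinatewise onto $[0,1]^{2n}$. The projection does not increase their $\ell_1$-distance to $t$. By the Sudakov–Fernique inequality it does not increase their Gaussian average either. By (6) we obtain a finite set $S\subset[0,1]^{2n}$ with

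$$G(S)\le CR(T),\qquad\mathbb E_\sigma\max_{t\in T}W_t\le CR(T)+\mathbb E_\sigma\max_{t\in S}W_t.\tag7$$

Denote the last expectation by $E$.

(i) We bound $E$ in three ways. First, by (6),

$$E\le\sqrt{2n}\,\mathrm{diam}(S)\le C\sqrt n\,G(S).$$

Next fix $\delta>0$, and for $j\ge0$ let $S_j$ be a maximal $2^j\delta\sqrt n$-separated subset of $S$. Theorem 7(b) gives $\sqrt{\ln|S_j|}\le CG(S)/(2^j\delta\sqrt n)$. Every point of $S$ is within $\ell_1$-distance $2^{j+1}\delta n$ of $S_j$. We use the elementary fact that the expected maximum of $N$ variables with log-moment generating functions at most $\lambda^2V$ is at most $2\sqrt{V\ln N}$.

By Lemma 8 and (6), $\ln\mathbb Ee^{\lambda W_t}\le\lambda^2n/2$. Approximating by $S_0$ gives

$$E\le2\delta n+CG(S)/\delta,$$

and optimizing in $\delta$ gives $E\le C\sqrt{nG(S)}$.

Finally, (4) and (6) give

$$\ln\mathbb Ee^{\lambda(W_t-W_s)}\le2\lambda^2d\,\|t-s\|_1.$$

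Link each point of $S_j$ to a nearest point of $S_{j+1}$. There are $|S_j|$ such links, of $\ell_1$-length at most $2^{j+2}\delta n$, and $S_j$ is a single point for large $j$. Summing along the links,

$$E\le2\delta n+C\sum_{j\ge0}\sqrt{d\,2^j\delta n}\;\frac{G(S)}{2^j\delta\sqrt n}\le2\delta n+CG(S)\sqrt{d/\delta}.$$

Optimizing in $\delta$ gives $E\le C(dn\,G(S)^2)^{1/3}$.

Together these bounds say that $E\le Cn\Psi(n,d,G(S)/n)$. The function $r\mapsto\Psi(n,d,r)$ is increasing and concave, vanishes at zero, and is at least $r$ on $[0,1]$. So the bound on the maximum in (7) is at most $Cn\Psi(n,d,R(T)/n)$, and Jensen's inequality proves (i).

(ii) Write $J=J_\infty(f)$. We may assume that $f$ is smooth on $\mathbb R^n$. Indeed, compose it with the projection onto the cube and convolve with a narrow smooth probability density. This approximates $f$ uniformly, does not increase the seminorms, and preserves the bound on the degree of $W_t$.

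Fix $s,t\in S$. Then

$$W_t-W_s=\sum_{k=1}^{2n}(t_k-s_k)\,a_k,\qquad a_k(\sigma)=\int_0^1\frac{\partial W_u(\sigma)}{\partial u_k}\Big|_{u=s+\theta(t-s)}d\theta.$$

Each $a_k$ has degree at most $d$, and $\|a_k\|_\infty\le1$ by (6). Consider the $n\times2n$ matrix $A_{lk}=\partial_la_k(\rho\sigma)$. Write $A=A'+A''$, where $A'$ keeps in row $l$ only the two entries belonging to $t_l^+$ and $t_l^-$.

The right side of (5) is $1$-Lipschitz in each of $t_l^+,t_l^-$. In the remaining coordinates of $t$ it is $J$-Lipschitz for the supremum norm. Hence $\|A'\|\le\sqrt2$, and each row of $A''$ has $\ell_1$-norm at most $J$. By Lemma 9, each column of $A''$ has $\ell_1$-norm at most $d/\sqrt{1-\rho^2}$. The Schur test gives $\|A''\|^2\le dJ/\sqrt{1-\rho^2}$, so

$$\|\nabla(W_t-W_s)(\rho\sigma)\|^2=\|A(t-s)\|^2\le\left(4+\frac{2dJ}{\sqrt{1-\rho^2}}\right)\|t-s\|^2.$$

Lemma 8 now gives $\ln\mathbb Ee^{\lambda(W_t-W_s)}\le2\lambda^2(1+dJ)\|t-s\|^2$. By Theorem 7(c), $E\le C\sqrt{1+dJ}\,G(S)$, and (7) proves (ii).

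(iii) The polynomial $P=D^l_{zz'}f$ has degree at most $d$ and is bounded by $1$ on $[0,1]^n$. Markov's inequality [5], applied on the segment from $\mathbf x$ to $\mathbf y$, gives $|\langle\nabla P(\mathbf x),\mathbf y-\mathbf x\rangle|\le2d^2$ for all $\mathbf x,\mathbf y\in[0,1]^n$. Choose opposite vertices $\mathbf y,\mathbf y'$ with $\langle\nabla P(\mathbf x),\mathbf y-\mathbf y'\rangle=\|\nabla P(\mathbf x)\|_1$. Then $\|\nabla P(\mathbf x)\|_1\le4d^2$. Thus $J_\infty(f)\le4d^2$, and (iii) follows from (ii). ■

## 3 Proof of the lower bounds, Theorem 3

The example is a product of two factors. The first detects which of two nearby functions is in use, and the second fluctuates as much as its degree allows. Let $T_k(\cos\theta)=\cos k\theta$ be the Chebyshev polynomials. Recall that $|T_k'|\le k^2$ on $[-1,1]$ and $|T_k'|\le2k$ on $[-1/2,1/2]$.

**Lemma 10** *Let $p,k,B$ be positive integers with $B$ odd, $B^2\le p$ and $p/4\le Bk^2\le p$. Let $0<\delta\le1/(2k^2)$. Take as sample $p$ independent uniform signs, and let $\mathcal H_\delta$ consist of*

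$$h_0(\epsilon)=\frac{1+\epsilon}2,\qquad h_1(\epsilon)=\frac{1+(1-\delta)\epsilon}2.$$

*The Rademacher average of $\mathcal H_\delta$ is at most $\delta\sqrt p/4$. There is a polynomial $P$ on $[0,1]^p$, of order at most $B+1$ and degree at most $B+2k$, with $M_{Lip}(P)\le6$ and $Q(P,\mathcal H_\delta)\ge c\,p\delta$.*

**Proof.** The two sample vectors are at distance $\delta\sqrt p/2$, which gives the first claim. With $\xi_i=2x_i-1$ define

$$u=\frac1p\sum_{i=1}^p\left(1-T_k(\xi_i)^2\right),\qquad v=T_B\left(\frac{\xi_1+\dots+\xi_{B^2}}{2B^2}\right),\qquad P=Buv.$$

The bounds on order and degree are immediate. We have $|u|,|v|\le1$, $|\partial u/\partial\xi_i|\le2k^2/p\le2/B$ and $|\partial v/\partial\xi_i|\le1/B$. Hence $M_{Lip}(P)\le6$.

For $h_0$ we have $u=0$. For $h_1$ we have $u=\sin^2k\theta$, where $\theta=\arccos(1-\delta)$. Since $2\delta\le\theta^2\le\pi^2\delta/2$, it follows that $k\theta\le\pi/2$ and $u\ge8k^2\delta/\pi^2$.

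Let $Z=(\epsilon_1+\dots+\epsilon_{B^2})/B$. Because $B$ is odd, the value of $v$ for $h_1$ is a symmetric random variable, and

$$|v|=\left|\sin\left(B\arcsin\frac{(1-\delta)|Z|}{2B}\right)\right|.$$

We have $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$. By the Paley–Zygmund and Markov inequalities, the event $1/2\le|Z|\le3$ has probability at least $3/16-1/27$. On this event the argument of the sine lies in $[1/8,\pi/2]$, since $w\le\arcsin w\le\pi w/3$ for $0\le w\le1/2$. So $\mathbb E|v|\ge c$, and

$$Q(P,\mathcal H_\delta)=\mathbb E\max\{0,-Buv\}=\tfrac12Bu\,\mathbb E|v|\ge cBk^2\delta\ge c\,p\delta.\qquad■$$

**Proof of Theorem 3.** Put

$$p=\left\lfloor\min\{n,(d/r)^{2/3},1/r\}\right\rfloor\ge1,$$

so that $r\sqrt p\ge\Psi(n,d,r)/2$. Let $B$ be the largest odd integer not exceeding $\min\{d-1,\sqrt p\}$, and set $k=\lfloor\sqrt{p/B}\rfloor$ and $\delta=r\sqrt p/12$. Then

$$rp^{3/2}\le\min\{d,\sqrt p\}\le6B.$$

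Hence $\delta k^2\le1/2$, and the hypotheses of Lemma 10 hold.

Let $X_i=(i,\epsilon_i)$, and select $N=\lfloor n/p\rfloor$ disjoint blocks of $p$ indices. A member of $\mathcal H$ applies either $h_0$ or $h_1$ to the signs in each block, with a separate choice for every block, and is zero outside the blocks. Let $f$ be the sum over the blocks of copies of $P/(6n)$. Both $R$ and $Q$ are additive over the blocks. Therefore $M_{Lip}(f)\le1/n$, the order of $f$ is at most $d$, and

$$\mathbb ER(\mathcal H(\mathbf X))\le\frac{N\delta\sqrt p}4\le nr,\qquad Q(f,\mathcal H)\ge\frac{cNp\delta}{n}\ge c\,r\sqrt p.$$

This proves the first assertion.

If in addition we cap $p$ at $d^3$, the same construction gives $Q\ge c\min\{\Psi,d^{3/2}r\}$. Now $k^2\le6\max\{p/d,\sqrt p\}\le6d^2$, so the degree of $f$ is at most $6d$. For $d\ge12$ the second assertion follows on using $\lfloor d/6\rfloor$ in place of $d$. For $d<12$ take blocks of size one, $\delta=r$ and the arithmetic mean. Then $\mathbb ER(\mathcal H(\mathbf X))=nr/4$ and $Q=r/4$. ■

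If $r\le n^{-3/2}$, and in the polynomial case also $n\le\lfloor d/6\rfloor^3$, there is a single block of size $n$. The labels $i$ are then unnecessary, which proves Remark 4.

## 4 Proof of the Gaussian comparison, Theorem 5

We shrink $F$ towards its mean while adding Gaussian noise, and follow a smoothed maximum along the way, as in Chatterjee's proof [7] of the Sudakov–Fernique inequality. Discrete differences produce Hessians along segments, whereas the Gaussian noise produces them only at the endpoints. The next lemma compares the two. Let $\varphi_t$ be the density of $\sqrt t\,\gamma$ on $\mathbb R^m$, and define

$$\kappa(q)=\int_0^1e^{q(1-s^2)/2}ds.$$

This function is increasing and convex, and $\kappa(0)=1$.

**Lemma 11** *Let $Z$ be a random vector with finitely many values, let $Z'$ be an independent copy, and let $v\in\mathbb R^m$ and $t>0$. Suppose that $\|Z-Z'\|^2\le4qt$ and $|\langle v,Z-Z'\rangle|\le\omega$ almost surely. Then*

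$$\mathbb E\left[\langle v,Z-Z'\rangle^2\int_0^1\varphi_t\big(Z+s(Z'-Z)\big)ds\right]\le\frac{\omega^2}2\,\kappa(q)\,\mathbb E\varphi_t(Z).$$

**Proof.** Put $u=\sqrt{\varphi_t(Z)}$ and $u'=\sqrt{\varphi_t(Z')}$. Parametrize the segment between $Z$ and $Z'$ by $s\in[-1,1]$. Along it $\varphi_t$ has the form $Ae^{as}e^{q'(1-s^2)/2}$, with $q'=\|Z-Z'\|^2/(4t)\le q$. Its average over the segment is

$$A\int_0^1\cosh(as)\,e^{q'(1-s^2)/2}ds\le A\kappa(q)\int_0^1\cosh(as)\,ds\le A\kappa(q)\frac{1+\cosh a}2=\kappa(q)\frac{(u+u')^2}4.\tag8$$

The first inequality holds because one factor increases and the other decreases on $[0,1]$. The second is the convexity of $\cosh$.

Let $\zeta=\langle v,Z\rangle$ and $\zeta'=\langle v,Z'\rangle$. These variables lie in a fixed interval $I$ of length $\omega$, so

$$(\zeta-\zeta')^2\le\omega|\zeta-\zeta'|=\omega\int_I\left(1_{\{\zeta>\tau\ge\zeta'\}}+1_{\{\zeta'>\tau\ge\zeta\}}\right)d\tau.$$

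Fix $\tau$ and let $p=\Pr\{\zeta>\tau\}$. If $0<p<1$, then $(u+u')^2\le u^2/(1-p)+u'^2/p$, and independence gives

$$\mathbb E\left[1_{\{\zeta>\tau\ge\zeta'\}}(u+u')^2\right]\le\mathbb E\left[u^21_{\{\zeta>\tau\}}\right]+\mathbb E\left[u^21_{\{\zeta\le\tau\}}\right]=\mathbb Eu^2.$$

If $p\in\{0,1\}$ the left side is zero. Integrating over $I$ gives $\mathbb E[(\zeta-\zeta')^2(u+u')^2]\le2\omega^2\,\mathbb Eu^2$. Together with (8), this proves the lemma. ■

**Proof of Theorem 5.** It suffices to treat finite $\mathcal X$. In general, apply the finite case conditionally to the product of the empirical measures of $N$ independent copies of each $X_k$. A draw from this product has, unconditionally, the law of $\mathbf X$. Since $F$ is bounded, its conditional mean converges to $\mathbb EF(\mathbf X)$ in $L_2$ as $N\to\infty$, and the inequality passes to the limit.

Replace $F$ by $2(F-\mathbb EF)$. Let $\mathbb E_k$ integrate out the $k$-th variable, and for $0\le\rho\le1$ define

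$$P_\rho=\prod_{k=1}^n\big(\rho\,\mathrm{Id}+(1-\rho)\mathbb E_k\big),\qquad F_\rho=P_\rho F.$$

Then $F_0=0$, $F_1=F$, and

$$\rho\,\partial_\rho F_\rho=\sum_k(F_\rho-\mathbb E_kF_\rho),\qquad D^k_{zz'}F_\rho=\rho\,P_\rho D^k_{zz'}F.\tag9$$

Let $\omega_k(\mathbf x,v)=\max_{z,z'}|\langle v,D^k_{zz'}F_\rho(\mathbf x)\rangle|$, which does not depend on $x_k$. As $P_\rho$ is an averaging operator, the hypotheses and Jensen's inequality give

$$\|D^k_{zz'}F_\rho\|\le2b\rho,\qquad\sum_k\omega_k(\mathbf x,v)^2\le4\rho^2\|v\|^2\quad\text{for }v\in Y-Y.\tag{10}$$

For $\lambda>0$ let $\Phi(w)=\lambda^{-1}\ln\sum_{y\in Y}e^{\lambda(\langle y,w\rangle+\alpha_y)}$. Its Hessian is $\frac\lambda2\sum_{y,y'}\pi_y\pi_{y'}(y-y')(y-y')^{\mathsf T}$, where the $\pi_y$ are the summands normalized to have sum one. Thus

$$\nabla^2\Phi(w)=\sum_{v\in Y-Y}\beta_v(w)\,vv^{\mathsf T}$$

with bounded continuous functions $\beta_v\ge0$. Put $\Phi_t=\Phi*\varphi_t$, $\Phi_0=\Phi$, $Z=F_\rho(\mathbf X)$ and

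$$U(\rho,t)=\mathbb E\,\Phi_t(Z).$$

This function is continuous on $[0,1]\times[0,\infty)$ and smooth for $t>0$. The heat equation gives

$$2\,\partial_tU=\sum_v\|v\|^2\int\beta_v(w)\,\mathbb E\varphi_t(Z-w)\,dw\ \ge0.\tag{11}$$

Let $Z^k$ be obtained from $Z$ by replacing $X_k$ with $X_k'$. For $\rho,t>0$, (9) and the exchangeability of $(Z,Z^k)$ give

$$\begin{aligned}\partial_\rho U&=\frac1{2\rho}\sum_k\mathbb E\left\langle Z-Z^k,\nabla\Phi_t(Z)-\nabla\Phi_t(Z^k)\right\rangle\\&=\frac1{2\rho}\sum_{k,v}\int\beta_v(w)\,\mathbb E\left[\langle v,Z-Z^k\rangle^2\int_0^1\varphi_t\big(Z-w+s(Z^k-Z)\big)ds\right]dw.\end{aligned}$$

In the $k$-th term condition on the $X_i$ with $i\ne k$, and apply Lemma 11 to $Z-w$ with $q=b^2\rho^2/t$. By (10) and (11),

$$\partial_\rho U\le\frac{\kappa(q)}{4\rho}\sum_v\int\beta_v(w)\,\mathbb E\Big[\sum_k\omega_k(\mathbf X,v)^2\,\varphi_t(Z-w)\Big]dw\le2\rho\,\kappa\!\left(\frac{b^2\rho^2}t\right)\partial_tU.\tag{12}$$

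It remains to find a path along which $U$ does not increase. Let $\varphi$ be the standard normal density on $\mathbb R$, and let $\ell(a)=\mathbb E|a+\gamma_1|$ for $a>0$. Direct calculation gives

$$\ell'(a)=2\int_0^a\varphi=2a\varphi(a)\kappa(a^2),\qquad\ell(a)-a\ell'(a)=2\varphi(a).$$

Define

$$\rho(a)=\frac a{\ell(a)}\in(0,1),\qquad t(a)=(1-b)\left(1-\rho(a)^2\right)+\frac b{\ell(a)^2}.$$

Then $\rho'=2\varphi(a)/\ell^2>0$ and $(\ell^{-2})'=-2\rho\rho'\kappa(a^2)$, so

$$t'=-2\rho\rho'\left(1-b+b\kappa(a^2)\right).$$

On the other hand $t\ge b/\ell^2$ implies $b^2\rho^2/t\le ba^2$. By monotonicity and convexity,

$$\kappa(b^2\rho^2/t)\le\kappa(ba^2)\le1-b+b\kappa(a^2).$$

With (11) and (12) this yields

$$\frac d{da}U(\rho(a),t(a))\le\left(2\rho\rho'\kappa(b^2\rho^2/t)+t'\right)\partial_tU\le0.$$

The path tends to $(0,\,1-b+b\pi/2)=(0,4c_b^2)$ as $a\to0$, and to $(1,0)$ as $a\to\infty$. Therefore

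$$\mathbb E\,\Phi(F(\mathbf X))=U(1,0)\le U(0,4c_b^2)=\mathbb E\,\Phi(2c_b\gamma).$$

As $\lambda\to\infty$, $\Phi$ converges uniformly to $\max_y(\langle y,\cdot\rangle+\alpha_y)$. Since the $\alpha_y$ are arbitrary, undoing the factor two gives the theorem. ■
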